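# The Number of Candidate Cuts Needed by Order-Based Isoperimetric Graph Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum spanning trees, their union (UMST) and watershed cuts are determined by the order of the edge weights. Fast heuristics for the Cheeger cut use such structures to list candidate cuts, and then keep the best candidate. Danda, Challa, Daya Sagar and Najman asked whether approximation bounds can be proved along these lines. In this article, we determine how long the list has to be. For $n$ vertices and an approximation factor $1+n^{-c}\le\alpha\le n^c$, where $c>0$ is an absolute constant, the worst-case length is $n^{\Theta(\log n/\log\alpha)}$. The lower bound is unconditional. It holds on 4-adjacency graphs of gray-level images, even for randomized methods that know the order of all weights and their exact values on the UMST. For such methods, polynomially many candidates force a polynomial worst-case loss. In the same range of $\alpha$, we find the dependence on the number of distinct weights, and show that $\Theta(\log^2 n/\log\alpha)$ adaptively chosen weights are necessary and sufficient, in the worst case, to complement the order. Finally, for minimum cuts and $1\le\alpha\le n^{1/10}$, the worst-case length is $n^{\Theta(\log n/\log(\alpha\log n))}$.

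**Key words.** Isoperimetric Partitioning, Cheeger cut, Maximum Spanning Trees, Power Watersheds, Lower Bounds.

**AMS subject classifications.** 05C85, 68Q17, 90C27, 94A08

## 1. Introduction.

Isoperimetric partitioning splits an edge-weighted graph so that the weight of the boundary is small compared to the size of the smaller part. Grady and Schwartz [10] approach it by solving a seeded Laplacian system and testing every threshold of the solution. Grady [9] obtains a much faster method by solving the system on a maximum spanning tree (MST). Danda et al. [7] study this reduction in the Power Watershed framework [5, 14], which leads them to the **union of maximum spanning trees (UMST)**. They close by asking whether spanning trees, or trees of segmentations, can give provable bounds for the isoperimetric problem.

These reductions share a restriction. While the candidate cuts are being formed, an edge outside the UMST matters at most through its rank. The list can be enlarged by trying more seeds, trees, exponents or hierarchies, so a counterexample to one heuristic says little about the approach. This raises three questions: (i) How many candidates does *any* such method need to guarantee a factor $\alpha$? (ii) Does it help that the graph comes from an image, or has few distinct weights? (iii) How much numerical information is missing from the order?

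In section 2, we define the methods under study. In section 3, we answer the three questions in the worst case for $1+n^{-c}\le\alpha\le n^c$, up to a constant in the exponent for (i) and (ii) and up to a constant factor for (iii). The main result is the lower bound of theorem 3.2. In section 4, we show that the answer changes when the volume is removed from the objective. Section 5 lists open problems.

Lists that serve a family of objectives are known as approximate Pareto sets [15] and portfolios [11]. The general bound of [15] is exponential in the number of criteria, which here is the number of distinct weights. Our upper bounds use the familiar geometric rounding of [4, 15], and the binary search in theorem 3.7 is borrowed from Amanatidis et al. [2]. A bound of the form $n^{\Theta(\log n)}$ also occurs for parametric shortest paths [3, 8], but it counts exact optima along one parameter, whereas our lower bound survives large approximation factors. For minimum cuts, polynomial bounds are known for a fixed number of parameters [1, 12], while section 4 allows any number of distinct weights. To our knowledge, no superpolynomial lower bound was known for the approximate lists considered here.

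**Remark:** Complete proofs are collected in appendices A–F.

## 2. Isoperimetric Partitioning under a Change of Contrast.

Throughout, $G=(V,E,w)$ is a connected simple graph with $n\ge2$ vertices and positive weights that take at most $k$ distinct values. A *cut* is a partition of $V$ into nonempty sets $S$ and $\bar S$, and $\partial S$ is the set of edges between them. We write $[M]=\{1,\dots,M\}$. Logarithms are natural and implied constants are absolute.

A *contrast* is a positive, strictly increasing function $\varphi$ on the set of weights. Replacing $w$ by $\varphi\circ w$ preserves the edge sets of the MSTs and the UMST, as well as the watershed cuts [6]. The Power Watershed framework uses the contrasts $w\mapsto w^p$. For any positive function $\varphi$, put

$$h_\varphi(S)=\frac{\sum_{e\in\partial S}\varphi(w_e)}{\min\{|S|,|\bar S|\}},\qquad h_\varphi=\min_S h_\varphi(S).\tag{1}$$

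**Definition 2.1.** *A cut $S$ is $\alpha$-approximate for $\varphi$ if $h_\varphi(S)\le\alpha h_\varphi$. A list of cuts is $\alpha$-sufficient if it contains an $\alpha$-approximate cut for every contrast.*

**Definition 2.2.** *An order-based method receives $(V,E)$, the order of all the weights (ties included), and the values of the weights on the UMST. Using unlimited time and randomness, it produces a list of cuts. The best cut in the list, measured with the true weights of the whole graph, is returned.*

This covers the MST and UMST algorithms of [9, 7], repeated with any seeds, trees and exponents. It also covers cuts read from hierarchies built on the weighted UMST. It does not cover the algorithm of [10] on the full graph, or methods that form new candidates after evaluating earlier ones. Conversely, an $\alpha$-sufficient list depends only on the order, so it defines an order-based method.

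An $s\times s$ image $I$ defines a 4-adjacency graph with $n=s^2$ and $w_{ij}=1/(1+|I_i-I_j|)$. Choosing a contrast then amounts to choosing a decreasing similarity function of $|I_i-I_j|$.

Our bounds are stated in terms of

$$\lambda=\left\lceil\frac{\log n}{\log\alpha}\right\rceil,\qquad B=\binom{k+\lambda}{k}.\tag{2}$$

## 3. Counting the Candidate Cuts.

### 3.1. A Sufficient List.

Only weights within a polynomial factor of the lightest MST edge need to be distinguished. Rounding them gives the following bound.

**Theorem 3.1.** *Let $1+1/n\le\alpha\le n$. Every graph with $n$ vertices and at most $k$ distinct weights has an $\alpha$-sufficient list of at most $B^{16}$ cuts. If only the contrasts $w\mapsto w^p$ with $p>0$ are considered, $16k\lambda+1$ cuts suffice.*

The theorem bounds the length of the list and makes no claim about the time needed to find it.

### 3.2. A Matching Lower Bound on Images.

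For general contrasts, only the constant 16 can be improved.

**Theorem 3.2.** *There is an absolute constant $c>0$ with the following property. Let $n=s^2$ be sufficiently large, $12\le k\le n^2$, and $1+n^{-c}\le\alpha\le n^c$. Then there are an $s\times s$ image with gray levels in $\{0,\dots,k-1\}$ and a finite family $\Phi$ of contrasts such that*

1. *all members of $\Phi$ give the same weights to the edges of the UMST;*
2. *every cut is $\alpha$-approximate for at most a fraction $B^{-c}$ of $\Phi$.*

*Consequently, for every order-based method with at most $N$ candidates, there is a member of $\Phi$ on which it returns an $\alpha$-approximate cut with probability at most $NB^{-c}$.*

Hence the worst-case length is $\binom{k+\lambda}{k}^{\Theta(1)}$ in this range, both for general graphs and for images.

**Corollary 3.3.** *Let $n$ and $\alpha$ be as in theorem 3.2, with no restriction on $k$. The number of candidates necessary and sufficient for an order-based method to achieve the factor $\alpha$ on every input, with probability at least $2/3$, is*

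$$n^{\Theta(\log n/\log\alpha)}.$$

*For each fixed $d\ge32$ and large $n$, the best factor achievable with $n^d$ candidates is $n^{\Theta(1/d)}$. Both statements also hold for images.*

For example, a factor 2 needs $n^{\Theta(\log n)}$ candidates, and a factor $1+\varepsilon$ with $n^{-c}\le\varepsilon\le1$ needs $n^{\Theta(\varepsilon^{-1}\log n)}$. No order-based method with polynomially many candidates achieves a factor $n^{o(1)}$. For these methods, this settles the form that the bounds asked for in [7] can take.

### 3.3. Construction of the Images.

A good cut will have to cross $\ell$ horizontal strips, choosing one of $M$ walls in each. Every wall contains edges of a heavier class and of a lighter class. The first kind becomes cheaper from left to right, and the second more expensive. The contrast decides where the best compromise lies. Different strips use different ranges of weights, so these decisions can be made independently.

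Put $P=n^{1/14}$, so that $s=P^7$.

**Definition 3.4.** *A wall system consists of multisets $W_{j,t}$ of elements of $[K]$, called classes, for $j\in[\ell]$ and $t\in[M]$, together with values*

$$1\ge y^u_1\ge\dots\ge y^u_K\ge1/P\qquad\text{for each }u\in[M]^\ell.$$

*The prices $\pi_u(j,t)=1+\sum_{i\in W_{j,t}}y^u_i$ must satisfy, for some $Q$ and all $u,j$:*

- *(W1) $\pi_u(j,u_j)\le Q$;*
- *(W2) $\pi_u(j,t)\ge\pi_u(j,u_j)+14Q(\alpha-1)$ for $t\ne u_j$;*
- *(W3) $\ell$, $M$, $Q$, $\alpha$, $1/(\alpha-1)$ and all $|W_{j,t}|$ are at most $P$.*

The term 1 in the price pays for a *guard* edge. Guards keep the informative edges out of the UMST (see figure 1).

```
. . . . # # # # # . . . .
. . . . o . o . o . . . .
. . . . x . x . x . . . .
. . . . x . x . # . . . .
. . . . # # # # # . . . .
. . . . o . o . o . . . .
. . . . x . x . x . . . .
. . . . # . x . x . . . .
. . . . # # # # # . . . .
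```

**Figure 1.** *Two strips with three walls each. Dots are black pixels, # are white pixels, o are guards, and x are pixels representing classes. The actual black margins are much wider.*

**Proposition 3.5.** *Let $P\ge64$. Every wall system gives an $s\times s$ image with gray levels in $\{0,\dots,4K+3\}$ and contrasts $\varphi_u$, $u\in[M]^\ell$, such that*

1. *the weight of each edge is either independent of $u$, or equal to $y^u_i$ plus a constant for a class $i$ determined by the edge, and all UMST edges are of the first kind;*
2. *for every cut $S$ there is $t(S)\in[M]^\ell$ such that, whenever $S$ is $\alpha$-approximate for $\varphi_u$, the words $u$ and $t(S)$ agree in at least $\ell/2$ coordinates.*

Two wall systems are needed. When there are many gray levels, $u$ is encoded in the positions of the jumps of the contrast. When there are few, it is encoded in their heights.

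**Proposition 3.6.** *Let $c_0=10^{-8}$, let $n$ be sufficiently large, and let $1+n^{-c_0}\le\alpha\le n^{c_0}$. Put $L=\lfloor\log n/(4000\log\alpha)\rfloor$, and let $\ell\ge1$ and $M\ge2$ be integers.*

- *(I) If $\ell\le L$ and $M\le P$, there is a wall system with $K=2M\ell$ in which each $y^u_i$ takes at most two values as $u$ varies.*
- *(II) If $\ell M^2\le L$, there is a wall system with $K=2\ell$ in which each $y^u_i$ depends on only one coordinate of $u$.*

### 3.4. Reading More Weights?

Suppose now that an algorithm knows $(V,E)$ and the order of the weights, may read the weights of adaptively chosen edges, and must return a single cut. Only the number of weights read is counted.

**Theorem 3.7.** *For $n,k,\alpha$ as in theorem 3.2, the worst-case number of weights that must be read to find an $\alpha$-approximate cut is*

$$\Theta\big(\lambda\log(1+k/\lambda)\big).$$

*With no restriction on $k$, it is $\Theta(\log^2n/\log\alpha)$. The upper bound is deterministic and holds for all graphs. The lower bound holds for images and randomized algorithms with success probability $2/3$, even if the UMST weights are free.*

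Thus $O(\log^2 n)$ well-chosen weights, together with the order, determine a 2-approximate cut. On the images of theorem 3.2, all the informative weights lie outside the UMST.

## 4. Removing the Volume from the Objective.

Corollary 3.3 with $\alpha=1+n^{-c}$ shows that a graph can have $\exp(n^{\Omega(1)})$ different optimal isoperimetric cuts as the contrast varies. This cannot happen for the minimum cut, whose objective is the numerator of (1).

**Theorem 4.1.** *Let $n$ be sufficiently large. In every graph with $n$ vertices, at most $n^{O(\log n/\log\log n)}$ cuts are minimum cuts for some contrast. For $1\le\alpha\le n^{1/10}$, the shortest list containing an $\alpha$-approximate minimum cut for every contrast has worst-case length*

$$n^{\Theta(\log n/\log(\alpha\log n))}.$$

*The lower bound holds for planar graphs.*

For a fixed $\alpha>1$, the volume term therefore costs a factor $\Theta(\log\log n)$ in the exponent.

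## 5. Conclusions and Perspectives.

We have determined, up to a constant in the exponent and for $1+n^{-c}\le\alpha\le n^c$, how many candidates an order-based method needs. In the worst case, neither the image structure nor the exact UMST weights improve the order of that exponent. The results are asymptotic, with constants that we have not optimized, and they do not conflict with the experiments in [7, 9].

Two questions seem natural. (1) What is the leading constant in the exponent, and is it smaller for images than for general graphs? (2) Theorem 3.1 gives a short list for the family of powers. Which assumptions on an image give a list of polynomial length for all contrasts?

## Appendix A. Proof of theorem 3.1.

Let $w^*$ be the weight of a lightest edge of an MST, and scale $\varphi$ so that $\varphi(w^*)=1$. Every cut contains an MST edge and has at most $n\min\{|S|,|\bar S|\}$ edges. Deleting the lightest MST edge defines a cut whose edges all have weight at most $w^*$. Hence

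$$2/n\le h_\varphi\le n.$$

Put $\rho=\sqrt\alpha$ and $a=(\rho-1)/n^2$, and let $J$ be the least integer with $a\rho^J\ge\alpha n^2$. Since $\rho-1\ge1/(3n)$, we have $\alpha n^2/a\le3n^6\le n^8$. Thus $J\le16\lambda$.

Define $\psi$ by rounding each value of $\varphi$ up to the set $\{a,a\rho,\dots,a\rho^J\}$, with values above $a\rho^J$ replaced by $a\rho^J$. Then $\psi\le\rho\varphi+a$, so

$$h_\psi\le\rho h_\varphi+an\le(2\rho-1)h_\varphi\le\alpha h_\varphi\le\alpha n.$$

An optimal cut $S$ for $\psi$ has boundary weight at most $\alpha n^2/2$, so it contains no edge of value $a\rho^J$. Therefore $\varphi\le\psi$ on $\partial S$, and $h_\varphi(S)\le h_\psi\le\alpha h_\varphi$.

It suffices to list one optimal cut for each possible $\psi$. As $\psi$ is nondecreasing, the number of possibilities is at most

$$\binom{k+J}{k}\le\prod_{i=1}^k\Big(1+\frac{16\lambda}{i}\Big)\le\prod_{i=1}^k\Big(1+\frac\lambda i\Big)^{16}=B^{16}.$$

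For $\varphi(w)=(w/w^*)^p$, each of the at most $k$ values of $\psi$ is monotone in $p$ and changes at most $J$ times. At most $kJ+1$ functions $\psi$ occur. ∎

## Appendix B. Proof of proposition 3.5.

**The image.** Choose a central band of $2M-1$ columns, leaving at least $(s-2M)/2$ columns on each side. These two margins are *black*, with level 0. Inside the band, choose $\ell$ strips of $\lfloor P\rfloor+1$ consecutive rows, with at least one row between consecutive strips. They fit because $P(P+2)\le s$. Band pixels outside the strips are *white*, with level $4K+3$.

In strip $j$, the even columns of the band are black. Column $2t-1$ contains, from the top:

- a guard pixel of level $K+1$;
- one pixel of level $K+1+i$ for each occurrence of $i$ in $W_{j,t}$;
- white pixels in the remaining positions.

Its non-white pixels form the *wall* $(j,t)$.

**The weights.** Put $\delta=\min\{1,\alpha-1\}\ge1/P$ and $\eta=\delta/(8Ms)\le1/P$. Give an edge with gray-level difference $d$ the weight

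$$g_u(d)=\begin{cases}s&d\le K,\\ 1&d=K+1,\\ y^u_i&d=K+1+i,\ i\in[K],\\ \eta&d\ge2K+2.\end{cases}$$

This function is nonincreasing, and will be made strictly decreasing at the end. Write $h_u(S)$ for the resulting ratio.

Call the edges of weight $s$ *rigid*. They join two black pixels, two white pixels, or two pixels of one wall. The edges with $d\ge2K+2$ are those with exactly one white endpoint. Every other edge is horizontal and joins a wall to a black pixel. On each side of wall $(j,t)$, these edges have total weight $\pi_u(j,t)$.

Consider an edge with $d=K+1+i$, where $i\in[K]$. Its endpoints are also joined by the path that goes up the wall to the guard, crosses to the black column, and comes back down. All differences along this path are at most $K+1$. The edge is therefore strictly lightest for $w$ on a cycle, and lies in no MST. These are the only edges whose weights depend on $u$.

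**A good cut.** Put $Z=\sum_j\pi_u(j,u_j)$, so that $1\le Z\le Q\ell$. Let $S_u$ consist of the left margin and, in each strip $j$, the non-white pixels strictly to the left of wall $(j,u_j)$. Its boundary consists of one side of each of these walls and fewer than $8Ms$ edges of weight $\eta$. The boundary weight is at most $Z+\delta\le(1+\delta)Z$.

Since $2M/s\le\delta/2$, both sides have at least $(n/2)(1-2M/s)\ge n/(2(1+\delta))$ vertices. Hence $h_u(S_u)\le2(1+\delta)^2Z/n$. Also $\alpha\delta\le2(\alpha-1)$, which gives

$$\alpha(1+\delta)^2\le\alpha+3\alpha\delta\le1+7(\alpha-1).$$

We obtain the two estimates

$$\alpha h_u(S_u)\le\frac{8P^3}{n},\tag{3}$$

$$\alpha h_u(S_u)\le\frac2n\big(Z+7Q\ell(\alpha-1)\big).\tag{4}$$

**All other cuts.** Every cut $S$ falls into one of three cases, which do not depend on $u$.

*Case 1: $S$ cuts a rigid edge.* Then $h_u(S)\ge2s/n>8P^3/n$.

*Case 2: no rigid edge is cut, and both margins lie on the same side.* We may assume that $S$ lies inside the band. Each row meeting $S$ contains fewer than $2M$ of its vertices and at least two boundary edges. All weights are at least $\eta$, so

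$$h_u(S)>\frac\eta M\ge\frac1{8P^3s}=\frac{P^4}{8n}\ge\frac{8P^3}{n}.$$

In these two cases, (3) gives $h_u(S)>\alpha h_u(S_u)$ for every $u$, and we choose $t(S)$ arbitrarily.

*Case 3: no rigid edge is cut, and the margins are separated.* In strip $j$, list the left margin, the alternating walls and black columns, and the right margin. Each of these sets is connected by rigid edges, so two consecutive ones lie on opposite sides of the cut. Hence $\partial S$ contains an entire side of some wall $(j,t_j)$. Put $t(S)=(t_1,\dots,t_\ell)$. If $u$ differs from $t(S)$ in more than $\ell/2$ coordinates, (W2) and (4) give

$$h_u(S)\ge\frac2n\sum_j\pi_u(j,t_j)>\frac2n\big(Z+7Q\ell(\alpha-1)\big)\ge\alpha h_u(S_u).$$

**Strict monotonicity.** For $w=1/(1+d)$, define $\varphi_u(w)=g_u(d)+\xi w$, with the same $\xi>0$ for all $u$. This is a contrast, and it satisfies part 1. We have proved finitely many strict inequalities $h_u(S)>\alpha h_u(S_u)$. They all persist when $\xi$ is small enough, which proves part 2. ∎

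## Appendix C. Proof of proposition 3.6.

Put $\delta=\min\{1,\alpha-1\}$. We have $1/\delta\le n^{c_0}$ and $L\le n^{c_0}\log n$. Thus, for large $n$,

$$\alpha^{140L}\le\sqrt P,\qquad 4L/\delta\le\sqrt P.\tag{5}$$

In both constructions, the bounds on $\ell,M,Q,\alpha$ and $1/(\alpha-1)$ in (W3) follow at once.

**System (I).** Put $Q=5$ and $\beta=1+70(\alpha-1)\le\alpha^{70}$. Divide the classes into $2\ell$ consecutive groups of size $M$. Label the classes of an odd group $1,\dots,M$, and those of an even group $M,\dots,1$, in that order. The class labelled $t$ has the value

$$\begin{cases}\beta^{-(2j-2)}&t<u_j\\ \beta^{-(2j-1)}&t\ge u_j\end{cases}\quad\text{in group }2j-1,\qquad\begin{cases}\beta^{-(2j-1)}&t>u_j\\ \beta^{-2j}&t\le u_j\end{cases}\quad\text{in group }2j.$$

These values are nonincreasing and lie in $[\beta^{-2\ell},1]$. Let $W_{j,t}$ contain $\lceil\beta^{2j-1}\rceil$ copies of the class labelled $t$ in group $2j-1$, and $\lceil\beta^{2j}\rceil$ copies of the class labelled $t$ in group $2j$.

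For $t=u_j$, each of the two classes contributes between 1 and 2 to the price, which gives (W1). For $t\ne u_j$, one contribution is multiplied by $\beta$ and the other is unchanged. The price rises by at least $\beta-1=14Q(\alpha-1)$, which gives (W2). Finally, (5) gives $\beta^{2\ell}\le\sqrt P$. Thus all values are at least $1/P$, and $|W_{j,t}|\le4\beta^{2\ell}\le P$.

**System (II).** Put $Q=2M$ and $\beta=1+30M(\alpha-1)\le\alpha^{30M}$. For $t,v\in[M]$, define

$$a_t=\sum_{i=t}^{M-1}\beta^{-i},\qquad b_t=\sum_{i=1}^{t-1}\beta^{i+1},\qquad F(t,v)=a_t\beta^v+b_t\beta^{-v}.$$

The number $F(v,v)$ is a sum of $M-1$ terms, each at most 1. Moreover,

$$F(t+1,v)-F(t,v)=\beta^{t+1-v}-\beta^{v-t}.$$

This is at least $\beta-1$ for $t\ge v$, and at most $-(\beta-1)$ for $t<v$. Hence

$$F(v,v)\le M-1,\qquad F(t,v)\ge F(v,v)+\beta-1\quad(t\ne v).\tag{6}$$

Put $\theta_j=(\delta/2)\beta^{-(2j-1)M}$ and

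$$y^u_{2j-1}=\theta_j\beta^{u_j},\qquad y^u_{2j}=\theta_j\beta^{-u_j}.$$

These values are at most $\delta/2$. They are nonincreasing because $\theta_j\beta^{-M}=\theta_{j+1}\beta^M$.

Let $W_{j,t}$ contain $\lceil a_t/\theta_j\rceil$ copies of class $2j-1$ and $\lceil b_t/\theta_j\rceil$ copies of class $2j$. Then

$$0\le\pi_u(j,t)-1-F(t,u_j)\le\delta.$$

With (6), this gives (W1). It also gives (W2), since $\beta-1-\delta\ge28M(\alpha-1)$.

Finally, $\beta^{2\ell M}\le\alpha^{60\ell M^2}\le\sqrt P$ and $a_t+b_t\le M\beta^M$. Both $|W_{j,t}|$ and $1/y_i^u$ are therefore at most $4M\beta^{2\ell M}/\delta$, which is at most $P$ by (5). ∎

## Appendix D. Proof of theorem 3.2 and corollary 3.3.

Assume $1+n^{-c_0}\le\alpha\le n^{c_0}$, and put $\kappa=\lfloor(k-4)/8\rfloor\ge1$. Then $\kappa=\Theta(k)$, $L=\Theta(\lambda)$ and $L\ge25000$. The usual estimates for binomial coefficients give

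$$\log B=\Theta\left(\min\{\kappa,L\}\,\log\Big(1+\frac{\max\{\kappa,L\}}{\min\{\kappa,L\}}\Big)\right).$$

We choose a wall system with

$$K\le2\kappa,\qquad M\ge16,\qquad \ell\log M=\Omega(\log B).\tag{7}$$

If $L\ge256\kappa$, use system (II) with $\ell=\kappa$ and $M=\lfloor\sqrt{L/\kappa}\rfloor$. This satisfies (7).

Otherwise $\kappa>16$. Use system (I) with

$$\ell=\min\{L,\lfloor\kappa/16\rfloor\},\qquad M=\min\{\lfloor\kappa/\ell\rfloor,\lfloor P\rfloor\}.$$

If $\kappa\le16L$, then $\kappa,L,\ell$ are within constant factors of each other, and (7) holds. If $\kappa>16L$, then $\ell=L$. In that case $\log M=\Omega(\log(1+\kappa/L))$, because $\kappa\le n^2=P^{28}$, and (7) holds again.

Apply proposition 3.5. The gray levels are at most $8\kappa+3\le k-1$. For a fixed cut $S$ and uniformly random $u$, the probability that $u$ agrees with $t(S)$ in at least $\ell/2$ coordinates is at most

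$$2^\ell M^{-\ell/2}\le M^{-\ell/4}.\tag{8}$$

By (7), this is at most $B^{-c}$ for some absolute $c\in(0,c_0]$. An order-based method receives the same input for every $u$, so its list is independent of $u$. A union bound over the list, followed by averaging over $u$, completes the proof of theorem 3.2.

For the corollary, every graph has $k<n^2$, so $B\le(k+1)^\lambda\le n^{2\lambda}$. Theorem 3.1 gives a list of at most $n^{32\lambda}$ cuts. For the lower bound, take $k=n$. Since $\lambda\le\sqrt n$, we have $B\ge(n/\lambda)^\lambda\ge n^{\lambda/2}$, and $\frac23n^{c\lambda/2}$ candidates are necessary.

In particular, $n^d$ candidates suffice for $\alpha=n^{1/\lfloor d/32\rfloor}$. For $\alpha=n^{c/(4d)}$, they succeed with probability at most $n^{-d}$ on some input. ∎

## Appendix E. Proof of theorem 3.7.

For the upper bound, it suffices to determine the function $\psi$ of appendix A. First read $\varphi(w^*)$. If $k\le J$, read one edge of each distinct weight. Otherwise, read every $\lceil k/J\rceil$-th distinct weight. For each $i\in[J]$, the first weight at which $\psi\ge a\rho^i$, if there is one, can then be found by binary search inside one block. In both cases, the number of weights read is

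$$O(J\log(1+k/J))=O(\lambda\log(1+k/\lambda)).$$

For the lower bound, use the image of appendix D with uniformly random $u$. By averaging, it is enough to consider a deterministic algorithm that reads at most $q$ weights and succeeds with probability at least $2/3$.

If system (I) was used, each reading has at most two possible answers. The algorithm has at most $2^q$ possible outputs, so (8) gives $2^qM^{-\ell/4}\ge2/3$. As $M^{\ell/4}\ge2$, it follows that

$$q=\Omega(\ell\log M)=\Omega(\log B)=\Omega(\lambda\log(1+k/\lambda)).$$

If system (II) was used, let each reading reveal the whole coordinate of $u$ on which it depends. The other coordinates remain uniform. For the returned cut $S$, the expected number of unrevealed coordinates that agree with $t(S)$ is at most $\ell/16$. If $q\le\ell/4$, success requires at least $\ell/4$ such agreements, which has probability at most $1/4$ by Markov's inequality. Hence $q>\ell/4=\Omega(k)$, and $k\ge\lambda\log(1+k/\lambda)$.

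For $n\le k\le n^2$, the bound equals $\Theta(\lambda\log n)$. ∎

## Appendix F. Proof of theorem 4.1.

We use the following result of Karger and Stein.

**Lemma F.1** ([13]). *For every integer $r\ge1$, a connected graph with $n$ vertices and positive weights has at most $n^{2r}$ cuts of weight at most $r$ times the minimum.*

**Upper bounds.** Scale $\varphi$ as in appendix A. The minimum cut weight $\mu$ then lies in $[1,n^2]$. For $2\le\rho\le n$, round $\varphi$ to $\psi$ as before, now with $a=n^{-2}$ and with $J$ the least integer such that $a\rho^J>(\rho+1)n^2$. There are at most $(k+1)^J=n^{O(\log n/\log\rho)}$ possible functions $\psi$.

Every cut has $\psi$-weight at least $\mu$, since either it contains an edge of the top value or $\psi\ge\varphi$ on it. Every minimum cut for $\varphi$ has $\psi$-weight at most $\rho\mu+1\le(\rho+1)\mu$.

Take $\rho=\lceil\sqrt{\log n}\rceil$. By lemma F.1, each $\psi$ accounts for at most $n^{2\rho+2}$ cuts that are minimum for some $\varphi$. The total is $n^{O(\log n/\log\log n)}$. This proves the first assertion, and the upper bound for $\alpha\le\log n$.

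For $\alpha>\log n$, take $\rho=\alpha-1$ and list one minimum cut for each $\psi$. Its $\psi$-weight is at most $\alpha\mu$, so it has no edge of the top value. Its $\varphi$-weight is then also at most $\alpha\mu$. The list has length $n^{O(\log n/\log\alpha)}$, as required.

**Lower bound.** Define $W_{j,t}$ and $y^u$ by the formulas of system (I), now with

$$\beta=\alpha\log n,\qquad \ell=\left\lfloor\frac{\log n}{8\log\beta}\right\rfloor\ge1,\qquad M=\lfloor\sqrt n\rfloor.$$

Join two terminals by $\ell$ internally disjoint chains of $M$ links each. Link $(j,t)$ consists of parallel two-edge paths, one for each occurrence of a class $i$ in $W_{j,t}$. The first edge of such a path is rigid, with weight $\beta$, and the second has weight $y^u_i$. This planar graph has at most $2+\ell M(1+4n^{1/4})\le n$ vertices. Add pendant rigid edges to reach $n$ vertices.

Link $(j,u_j)$ can be cut at cost at most 4, whereas cutting any other link costs at least $\beta$. So the minimum cut has weight at most $4\ell$. Since $\beta>4\alpha\ell$, an $\alpha$-approximate cut contains no rigid edge and consists only of whole links $(j,u_j)$. It contains all of them, because one intact chain would keep the graph connected. The $M^\ell$ words $u$ therefore require distinct cuts.

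Choose base weights $w$ that are largest on the rigid edges and strictly decreasing in the class. Adding a small multiple of $w$, as in appendix B, turns each weighting into a contrast and preserves the strict inequalities. Finally,

$$M^\ell=n^{\Omega(\log n/\log(\alpha\log n))}.\qquad∎$$
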